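# Resolution Limits For Jump Detection Under Unknown, Centered, Mass-Preserving Blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately jump location curves can be recovered from an $n\times n$ image with Gaussian noise and an unknown blur of small extent $\rho\ge 2/n$. The point spread function is centered, but it need not be symmetric or vary continuously with location. Suppose that the blur preserves the mass of every source point up to a relative error $\eta\in[0,1]$. For piecewise smooth surfaces whose jumps are bounded away from zero and lie on separated closed curves of Hölder smoothness $\beta>1$, we prove that the minimax Hausdorff risk is of order
$$\Big(\frac{\rho\log n}{n^2}\Big)^{\beta/(2\beta+1)}+\rho^{2\beta/(\beta+1)}+\rho\sqrt\eta .$$
A local detector attains this rate. It uses $\rho$, $\beta$ and a lower bound on the jump size, but not $\eta$ or the point spread function. Without the mass condition the risk is of order $\rho$; with it, the risk can be smaller than one pixel. The lower bound rests on a description of the ambiguity left by the blur. For a two-level image bounded by one Lipschitz curve, a second-order dual Sobolev distance decides, up to a constant factor, which other Lipschitz shapes can have exactly the same blurred image.

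**Key Words:** Blind deblurring; Edge detection; Identifiability; Jump location curves; Minimax rate; Spatially varying blur; Subpixel accuracy.

## 1 Introduction

The outline of an object in an image is a curve along which the intensity surface jumps. Measurements of size, shape and position in astronomy, microscopy and remote sensing depend on locating such curves. A recorded image contains noise, and it also contains blur, which replaces each jump by a transition zone. The blur is described by a point spread function (psf). When it comes from defocus or turbulence, the psf is usually unknown and changes across the image. This paper asks how much the transition zone still says about the position of the jump inside it.

Minimax theory for jump curves without blur is developed in Korostelev and Tsybakov (1993). For a known convolution kernel, Neumann (1997) and Goldenshluger et al. (2006) obtain optimal rates for a change point, and Goldenshluger and Zeevi (2006) treat convex boundaries. Sarkar and Baichoo (2026) recover junctions of straight filaments under an unknown, location-invariant Gaussian mixture blur. The work closest to ours is Kang and Qiu (2014), who allow a nonparametric, centered, location-dependent psf of extent $\rho_n$; see also Qiu and Kang (2015). Their bound on the Hausdorff error is $O(h_n)$, where the bandwidth $h_n$ must be of larger order than both $\rho_n$ and $(\log n/n)^{1/4}$. That bound is wider than the transition zone.

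Our starting point is a remark in their paper. They require each psf to integrate to one, on the grounds that blurring should not change mass. For a location-dependent psf, these are two different conditions. A unit integral says that each pixel records an average of the true surface. Preservation of mass says that the weights given by all pixels to one source point add up correctly. The second condition is used in physical models of imaging, under the name of flux conservation (e.g., Eberle et al. 2026). It is not among the assumptions of Kang and Qiu (2014).

We impose both conditions, allowing a relative error $\eta$ in the second, and prove two results for centered blurs of small extent $\rho\ge2/n$.

The first result concerns identifiability. For a two-level image bounded by one Lipschitz curve, we determine which Lipschitz shapes can be blurred into exactly the same image. The necessary condition and the sufficient condition are the same inequality with different constants.

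The second result is the minimax rate displayed in the abstract, for Gaussian noise and separated smooth curves with jump sizes bounded away from zero. It shows that the worst-case error is $o(\rho)$ precisely when $\eta\to0$. For exact mass preservation and $\beta=2$, the error is $o(1/n)$ even if the blur covers $o(n^{1/4})$ rows of pixels.

The intuition is as follows. Take a window of length $h$ along the curve. If the psfs are centered and mass is preserved, brightness can be exchanged with the outside mainly at the two ends of the transition zone, each of area about $\rho^2$. The mean position of the curve in the window is then determined to within $\rho^2/h$. Balancing this against the approximation error $h^\beta$ gives $\rho^{2\beta/(\beta+1)}$. The harder step is the converse: such a displacement can be hidden exactly, by psfs that satisfy all the constraints.

Several ingredients are borrowed. Locating edges by matching moments or areas goes back at least to Tabatabai and Mitchell (1984); see Trujillo-Pino et al. (2013), and Cohen et al. (2024) for high-order results from noise-free cell averages. Our detector seeks a zero crossing, as in Marr and Hildreth (1980). Our distance is an analogue of the second-order Zolotarev distance, with the $L^1$ norm of the Hessian in place of its supremum. Bołbotowski and Bouchitté (2024) relate the Zolotarev distance to double divergences and martingale transport. Our setting differs from theirs in that displacements are uniformly bounded and the kernels must also preserve Lebesgue measure, exactly or approximately.

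Section 2 describes the model, the detector and the distance. Section 3 states the theorems, Section 4 illustrates the rates, and Section 5 discusses their limitations. All proofs are in the Supplementary Materials that follow Section 5.

## 2 Proposed Jump Detector

### 2.1 The blurring model

Let $\Omega=[0,1]^2$ and $\mathcal X=n^{-1}\mathbb Z^2$. The pixel centered at $x\in\mathcal X$ is $P_x=x+[-\frac1{2n},\frac1{2n})^2$, and $[z]$ is the center of the pixel containing $z$. We write $B(z,r)$ for an open disc. A *blur* $G$ is a family of probability densities $\{g_x:x\in\mathcal X\}$ on $\mathbb R^2$. We observe
$$Z_x=G\{f\}(x)+\varepsilon_x,\qquad G\{f\}(x)=\int f(y)g_x(y)\,dy,\qquad x\in\mathcal X\cap(0,1]^2, \tag{1}$$
where the $\varepsilon_x$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ fixed.

For $\rho\ge2/n$ and $0\le\eta\le1$, let $\mathcal G_n(\rho,\eta)$ be the class of blurs satisfying the following conditions.

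- **(G1)** $g_x$ vanishes outside $B(x,\rho)$.
- **(G2)** $\int y\,g_x(y)\,dy=x$.
- **(G3)** The function $\mu_G(y)=n^{-2}\sum_{x\in\mathcal X}g_x(y)$ satisfies $|\mu_G-1|\le\eta$ almost everywhere.

The density requirement, (G1) and (G2) are conditions (i)–(iv) of Kang and Qiu (2014). Since $n^{-2}\sum_xG\{f\}(x)=\int f\mu_G$, condition (G3) with $\eta=0$ says that the total mass of every surface is preserved.

Examples arise by integrating over pixels. Suppose that, for each $x\in\mathbb R^2$, $g(x,\cdot)$ is a density on $B(x,\rho/2)$ with mean $x$, and that $|\int g(x,y)\,dx-1|\le\eta$ for all $y$. Then
$$g_x(y)=n^2\int_{P_x}g(x',y)\,dx' \tag{2}$$
defines a member of $\mathcal G_n(\rho,\eta)$. A location-invariant $g$ gives $\eta=0$. More generally, let $g(x,y)=r^{-2}k((x-y)/r;x)$ with $r=\rho/2$. Then $\int g(x,y)\,dx=\int k(u;y+ru)\,du$, so $\eta=O(\rho)$ if $k$ is uniformly Lipschitz in its second argument. The class itself requires no continuity in $x$.

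Next we describe the surfaces. For $\beta\ge1$, put $m=\lceil\beta\rceil-1$. The Hölder norm of order $\beta$ of a function $\phi$ is $\sum_{j\le m}\|\phi^{(j)}\|_\infty$ plus the Hölder constant of order $\beta-m$ of $\phi^{(m)}$.

For $M\ge1$, let $\mathcal A_\beta(M)$ consist of the nonempty compact sets $A\subset[\frac14,\frac34]^2$ with the following property. Every point of $S=\partial A$ is the origin of an orthonormal coordinate system in which $A$ coincides, inside $B(0,1/M)$, with the subgraph of a function on $\mathbb R$ of Hölder norm at most $M$. We call this a *chart*. Thus $S$ is a finite union of separated closed curves. When $\beta=1$, these curves are Lipschitz and may have corners.

Let $\mathcal F_\beta(M)$ consist of the surfaces
$$f=f_0+f_11_A,\qquad A\in\mathcal A_\beta(M).$$
Here $f_0$ and its Lipschitz constant are bounded by $M$. The function $f_1\in C^2(\mathbb R^2)$ and its derivatives up to order two are bounded by $M$, and $|f_1|\ge1/M$ on $S$. The set of jump points of $f$ is $S$.

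### 2.2 A jump detector based on local mass balance

Let $\beta>1$, and set
$$h=\max\Big\{\Big(\frac{\rho\log n}{n^2}\Big)^{1/(2\beta+1)},\ \rho^{2/(\beta+1)}\Big\},\qquad \Lambda=(m+1)(2m+1)^m,\qquad w=70\Lambda\rho. \tag{3}$$
We regard the data as the step function $Z(z)=Z_{[z]}$. We use two *frames*, $(s,t)=(z_1,z_2)$ and $(s,t)=(z_2,z_1)$.

An *arc* $\gamma$ is the graph, in one of the frames, of a polynomial
$$p(s)=\sum_{j=0}^mp_j(s-s_0)^j\quad\text{over the window } |s-s_0|\le h.$$
We require that $s_0,p_0,\dots,p_m\in n^{-2}\mathbb Z$, that $|p'|\le2$ on the window, and that the *midpoint* $(s_0,p_0)$ lies in $[\frac18,\frac78]^2$. By Markov's inequality for polynomials, $|p^{(j)}|=O(h^{1-j})$ on the window for $j\ge1$. In particular, the number of arcs is polynomial in $n$.

Two kinds of statistics are computed for each arc. Divide $[-1,1]$ into $2m+1$ equal intervals, and let $I_0,\dots,I_m$ be the first, third, fifth, and so on. The *contrast* $\mathrm{CON}_j(\gamma)$ is the difference between the averages of $Z$ over the two strips
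$$\{(s,t):(s-s_0)/h\in I_j,\ \ 8\rho\le\pm(t-p(s))\le16\rho\}.$$
The *balance* statistics are
$$\mathrm{BAL}_j(\gamma)=\frac1h\iint\alpha_j\Big(\frac{s-s_0}h\Big)\,\omega\Big(\frac{t-p(s)}w\Big)Z(s,t)\,ds\,dt,\qquad j=0,\dots,m, \tag{4}$$
where
$$\alpha_j(u)=u^j(1-u^2)_+^3,\qquad \omega(u)=1\{|u|\le1\}-1\{1<|u|\le2\}.$$
Put $\mathrm{BAL}(\gamma)=\max_j|\mathrm{BAL}_j(\gamma)|$. The weight $\omega$ is constant across the transition zone. Hence (4) depends on the amount of brightness in that zone, and not on how the blur has spread it across the zone.

The detector has three steps.

1. Say that an arc *passes* if $|\mathrm{CON}_j(\gamma)|\ge1/(2M)$ for every $j$.
2. For each passing arc $\gamma$, let $\gamma^*$ minimize $\mathrm{BAL}$ among the passing arcs whose midpoints are within $w$ of the midpoint of $\gamma$. Break ties in a fixed order.
3. Let $\widehat S_n$ be the union of the arcs $\gamma^*$. If no arc passes, let $\widehat S_n$ be the center of $\Omega$.

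### 2.3 A distance between shapes

For $\psi\in C^2(\mathbb R^2)$, define
$$N(\psi)=\int_\Omega\Big\{\rho^2\big(|\nabla^2\psi|+|\nabla\psi|\big)+\eta|\psi|\Big\},$$
with Euclidean norms on vectors and matrices. For two sets $A,A'\subset\Omega$, let
$$D_{\rho,\eta}(A,A')=\sup\Big\{\Big|\int_A\psi-\int_{A'}\psi\Big|:N(\psi)\le1\Big\}\in[0,\infty]. \tag{5}$$
This quantity is symmetric, satisfies the triangle inequality, and involves no psf. It also satisfies $D_{a\rho,a^2\eta}=a^{-2}D_{\rho,\eta}$. A constant factor in the distance is therefore equivalent to constant factors in $\rho$ and $\eta$.

## 3 Statistical Properties

The first theorem shows that (5) describes the information lost through blurring.

**Theorem 3.1.** *There are positive constants $c,C,\rho_0$, depending only on $M$, such that the following statements hold whenever $2/n\le\rho\le\rho_0$, $0\le\eta\le1$ and $A\in\mathcal A_1(M)$.*

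*(a) Let $A'\in\mathcal A_1(M)$. If $G\{1_A\}=G'\{1_{A'}\}$ at all design points for some $G,G'\in\mathcal G_n(\rho,\eta)$, then $D_{\rho,\eta}(A,A')\le C$.*

*(b) Suppose that $\partial A$ is a single closed curve. Then there is a blur $G\in\mathcal G_n(\rho,0)$ with the following property. For every $A'\in\mathcal A_1(M)$ with $D_{\rho,\eta}(A,A')\le c$, there is a blur $G'\in\mathcal G_n(\rho,\eta)$ such that*
$$G'\{1_{A'}\}(x)=G\{1_A\}(x)\qquad\text{for all }x\in\mathcal X.$$
*The psfs of $G$ and $G'$ are bounded by $C\rho^{-2}$.*

The blur $G$ in (b) does not depend on $A'$. Thus the members of $\mathcal A_1(M)$ that are compatible with the single noise-free image $G\{1_A\}$ form a set lying between two balls of $D_{\rho,\eta}$.

For $\eta=0$, shapes of different areas are never confused. For shapes of equal area bounded by single curves, confusion becomes possible at an extent of order $D_{1,0}(A,A')^{1/2}$, provided that this extent lies in the range covered by the theorem.

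We now include the noise. Let $d_H$ be the Hausdorff distance, and put
$$\delta_n(\beta)=\Big(\frac{\rho\log n}{n^2}\Big)^{\beta/(2\beta+1)}+\rho^{2\beta/(\beta+1)}+\rho\sqrt\eta. \tag{6}$$

**Theorem 3.2.** *Let $\beta>1$. There are positive constants $C,\rho_0$, depending only on $\beta,M,\sigma$, such that for $2/n\le\rho\le\rho_0$, $0\le\eta\le1$, $f\in\mathcal F_\beta(M)$ and $G\in\mathcal G_n(\rho,\eta)$,*
$$P\{d_H(\widehat S_n,S)>C\delta_n(\beta)\}\le n^{-3},\qquad E\,d_H(\widehat S_n,S)\le C\delta_n(\beta).$$
*If the blur satisfies only (G1), the same bounds hold with $\rho$ in place of $\delta_n(\beta)$. The constants can be chosen uniformly for $\beta$ in a compact subset of $(1,\infty)$.*

**Theorem 3.3.** *Let $\beta>1$ and $M\ge M_0(\beta)$, a sufficiently large constant. There are positive constants $c,\rho_0$, depending only on $\beta,M,\sigma$, such that for $2/n\le\rho\le\rho_0$ and $0\le\eta\le1$,*
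$$\inf_{\widetilde S}\ \sup_{f\in\mathcal F_\beta(M),\ G\in\mathcal G_n(\rho,\eta)}E\,d_H(\widetilde S,S)\ \ge\ c\,\delta_n(\beta),$$
*where the infimum is over all estimators. Up to a constant, the first term of (6) is a lower bound even for one known, smooth, location-invariant blur. The other two terms are lower bounds even without noise.*

Theorems 3.2 and 3.3 identify (6) as the minimax rate, including the logarithmic factor. The first term is due to noise, the second to ignorance of the psf, and the third to the failure of mass preservation. The third term does not affect the rate when $\eta\le\rho^{2(\beta-1)/(\beta+1)}$. If also $\rho\le(\log n/n^2)^{(\beta+1)/(3\beta+1)}$, then the first term dominates, and the unknown blur is no harder than the known one in Theorem 3.3.

If (G3) is dropped, the minimax rate is $\rho$. The upper bound is the last part of Theorem 3.2, and the lower bound is the case $\eta=1$ of Theorem 3.3. Therefore no detector can locate jumps uniformly to within $o(\rho)$ under conditions (i)–(iv) of Kang and Qiu (2014) alone.

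The bandwidth (3) depends on $\beta$. When $\rho,\eta,M$ and $\sigma$ are given, the method of Lepskii (1990) removes this dependence. Fix $1<\beta_1<\beta_2$. For each $b_k=\beta_1+k/\log n\le\beta_2$, $k=0,1,\dots$, let $\widehat S^{(k)}$ be the detector with parameters $b_k$ and $3M$. Let $C$ be the corresponding uniform constant from Theorem 3.2. Define $\hat k$ as the largest $k$ such that $d_H(\widehat S^{(k)},\widehat S^{(j)})\le2C\delta_n(b_j)$ for all $j\le k$.

**Corollary 3.4.** *There are positive constants $C',\rho_0$, depending only on $\beta_1,\beta_2,M,\sigma$, such that $E\,d_H(\widehat S^{(\hat k)},S)\le C'\delta_n(\beta)$ whenever $\beta\in[\beta_1,\beta_2]$, $2/n\le\rho\le\rho_0$, $f\in\mathcal F_\beta(M)$ and $G\in\mathcal G_n(\rho,\eta)$.*

## 4 A Numerical Illustration

Table 1 evaluates (6) for curves of bounded curvature. The entries are consequences of the theorems, not simulation results.

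**Table 1:** Order of the minimax Hausdorff risk when $\beta=2$.

| Order of $\rho$ | Without (G3) | With (G3) and $\eta\le\rho^{2/3}$ |
|---|---|---|
| $n^{-1}$ | $n^{-1}$ | $n^{-6/5}(\log n)^{2/5}$ |
| $n^{-6/7}$ | $n^{-6/7}$ | $n^{-8/7}(\log n)^{2/5}$ |
| $n^{-3/4}$ | $n^{-3/4}$ | $n^{-1}$ |
| $n^{-1/2}$ | $n^{-1/2}$ | $n^{-2/3}$ |

In the last column, noise determines the rate in the first two rows, and the ambiguity of Theorem 3.1 determines it in the other two. For this range of $\eta$, the risk is $o(1/n)$ if and only if $n\rho=o(n^{1/4})$.

The bound of Kang and Qiu (2014) is of larger order than $n^{-1/4}$ in every row. Their theorem, however, is stated for noise with only a finite variance and for curves that may have singular points.

## 5 Conclusions

We have shown that, for small centered blurs, preservation of mass makes it possible to locate smooth jump curves well inside the transition zone, without symmetry or continuity of the psf. Under Gaussian noise the best possible rate is (6). For two-level images of a single object, the remaining ambiguity is described up to constants by the distance (5).

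The results have several limitations. The detector needs an upper bound on the blurring extent, and its constants were chosen to simplify the proofs. The rate theorems exclude corners, crossings and vanishing jump sizes. Finally, the psfs constructed for Theorem 3.1(b) are centered but generally asymmetric, and they may change appreciably over distances of order $\rho$. The last two terms of (6) are therefore not claimed to be lower bounds for smaller classes that also impose symmetry or slow variation.

## Supplementary Materials

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\rho_0$ is taken small enough. In S.1 and S.2 these constants depend only on $M$.

We write $|\cdot|$ also for area, and put $S_\tau=\{z:\operatorname{dist}(z,S)<\tau\}$. Fix a $C^\infty$ circularly symmetric density $K$ that is positive on $B(0,1)$ and zero elsewhere, and let $K_r=r^{-2}K(\cdot/r)$.

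### S.1 A conservation inequality, and proof of Theorem 3.1(a)

We use three elementary facts about $A\in\mathcal A_1(M)$. They hold for $0<\tau\le r\le r_0(M)$.

- **(F1)** If $z$ is in the closure of $A$, or of $A^c$, then $B(z,r)$ contains a disc of radius $c_1r$ that lies in $A$, or in $A^c$, respectively. Here $0<c_1\le1$.
- **(F2)** $|S_\tau|\ge c\tau$, and $|S_\tau\cap B(z,r)|\le C\tau r$ for every $z$.
- **(F3)** $\int_{S_\tau}|\nabla\psi|\le C\tau\rho^{-2}N(\psi)$ for every $\psi\in C^2(\mathbb R^2)$.

The first two are read off from a chart. For (F3), cover $S_\tau$ by a bounded number of charts. In each chart, $S_\tau$ meets a vertical line in a set of length at most $C\tau$. On that set, $|\nabla\psi|$ is at most $C$ times the integral of $|\nabla\psi|+|\nabla^2\psi|$ over the chord that $\Omega$ cuts from the line. Integrating over the lines gives (F3).

**Lemma S.1.** *Let $A\in\mathcal A_1(M)$, $2/n\le\rho\le\rho_0$ and $F_A(z)=G\{1_A\}([z])$. Under (G1), $|F_A-1_A|\le1_{S_{2\rho}}$. If $G\in\mathcal G_n(\rho,\eta)$, then*
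$$\Big|\int(F_A-1_A)\psi\Big|\le CN(\psi)\qquad\text{for all }\psi\in C^2(\mathbb R^2).$$

*Proof.* The first claim follows from $|z-[z]|\le\rho/2$.

For the second, let $\tilde\psi=K_\rho*\psi$. By (F3),
$$\int_{S_{2\rho}}|\psi-\tilde\psi|\le\rho\int_{S_{3\rho}}|\nabla\psi|\le CN(\psi).$$
So it suffices to bound the integral against $\tilde\psi$. Let $X_x$ be uniform on $P_x$, and let $Y_x$ be independent of $X_x$ with density $g_x$. Then
$$\int(F_A-1_A)\tilde\psi=n^{-2}\sum_{x\in\mathcal X}E\big[\{\tilde\psi(X_x)-\tilde\psi(Y_x)\}1_A(Y_x)\big]+\int_A(\mu_G-1)\tilde\psi .$$
By (G3), the last term is at most $\eta\int_\Omega|\psi|$ in absolute value.

Suppose that $\operatorname{dist}(x,S)>\rho$. If $x\notin A$, the expectation is zero. If $x\in A$, the indicator equals one. Both $X_x$ and $Y_x$ have mean $x$, so Taylor's formula bounds the absolute value of the expectation by
$$\rho^2\sup_{B(x,\rho)}|\nabla^2\tilde\psi|\le C\int_{B(x,2\rho)}|\nabla^2\psi|.$$
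If $\operatorname{dist}(x,S)\le\rho$, we use instead the bound
$$2\rho\sup_{B(x,\rho)}|\nabla\tilde\psi|\le C\rho^{-1}\int_{B(x,2\rho)}|\nabla\psi|.$$
Each point belongs to at most $Cn^2\rho^2$ of the discs $B(x,2\rho)$. The normalized sum is therefore bounded by
$$C\rho^2\int_\Omega|\nabla^2\psi|+C\rho\int_{S_{3\rho}}|\nabla\psi|\le CN(\psi).\qquad\square$$

Under the assumption of Theorem 3.1(a), the step functions $G\{1_A\}([\cdot])$ and $G'\{1_{A'}\}([\cdot])$ agree on the observed pixels and vanish on all others. Applying Lemma S.1 to each and subtracting proves (a).

### S.2 Proof of Theorem 3.1(b)

We construct kernels $g(x,y)$ and $g'(x,y)$ for all $x\in\mathbb R^2$, and then apply (2). Let $r=\rho/14$ and $\tau=\theta r$, where $\theta=\theta(M)$ is fixed in Step 1. Define
$$V_+=A\setminus S_\tau,\qquad V_-=A^c\setminus S_\tau,\qquad V_0=V_+\cup V_-,$$
$$U_+=A\cup S_\tau,\qquad U_-=\big((0,1)^2\setminus A\big)\cup S_\tau .$$

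**Step 1: Local linear weights.** For $i\in\{+,-,0\}$, write $u=(y-z)/r$ and $\bar u=(1,u_1,u_2)^T$, and set
$$H_i(z)=\int_{V_i}K_r(y-z)\,\bar u\bar u^T\,dy,\qquad W_i(y;z)=K_r(y-z)\,1_{V_i}(y)\,(1,0,0)H_i(z)^{-1}\bar u .$$
These are the weights of a local linear smoother that uses only the points of $V_i$. Whenever $H_i(z)$ is invertible,
$$\int W_i(y;z)\ell(y)\,dy=\ell(z)\qquad\text{for every affine function }\ell. \tag{S1}$$
The matrices $H_i$ are smooth in $z$, and their derivatives of order $j$ are $O(r^{-j})$.

Take $\theta\le c_1/8$. If $z$ is within $2\tau$ of $A$, then (F1) shows that $V_+\cap B(z,r/2)$ contains a disc of radius $c_1r/8$. Hence the eigenvalues of $H_+(z)$ are at least $c$. The same argument applies to $A^c$ and $H_-$. Thus $W_\pm(y;\cdot)$ is smooth on a neighborhood of the closure of $U_\pm$, and there
$$|\nabla_z^jW_\pm(y;z)|\le Cr^{-2-j}\,1\{y\in V_\pm,\ |y-z|<r\},\qquad j=0,1,2. \tag{S2}$$

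By (F2), $H_0(z)$ differs by $O(\theta)$ from a fixed positive diagonal matrix whose first entry is one. We fix $\theta$ so small that, for all $y$ and $z$,
$$\tfrac12K_r(y-z)1_{V_0}(y)\le W_0(y;z)\le2K_r(y-z)1_{V_0}(y). \tag{S3}$$

**Step 2: The first blur.** Let $k=K_{3r}$. Choose an absolute constant $\epsilon_0>0$ such that $2\epsilon_0K_r*K_r\le k$. Define
$$g(x,y)=k(x-y)+\epsilon_0\int(K_{6r}-K_r)(x-z)\,W_0(y;z)\,dz. \tag{S4}$$
The function $K_{6r}-K_r$ has zero integral and zero first moments. Together with (S1), this gives
$$\int g(x,y)\,dy=1,\qquad\int y\,g(x,y)\,dy=x,\qquad\int g(x,y)\,dx=1 .$$
Also $g\le Cr^{-2}$, and $g(x,y)=0$ for $|x-y|\ge7r=\rho/2$. By (S3) and the choice of $\epsilon_0$,
$$g(x,y)\ge\tfrac12\epsilon_0(K_{6r}*K_r)(x-y)\,1_{V_0}(y)\ge0.$$
In particular, for some $c_2>0$,
$$g(x,y)\ge c_2r^{-2}\qquad\text{if }y\in V_0\text{ and }|x-y|\le4r. \tag{S5}$$

**Step 3: Representing the difference of the shapes from each side.** Let $D_{\rho,\eta}(A,A')\le\kappa$, where $\kappa=\kappa(M)$ will be small, and put $e=1_{A'}-1_A$. Then $|\int e\psi|\le\kappa N(\psi)$ for all $\psi\in C^2(\mathbb R^2)$.

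We first show that $e$ vanishes outside $S_\tau$. Suppose that $e(z)\ne0$ and $\operatorname{dist}(z,S)\ge\tau$. Since $1_A$ is constant on $B(z,\tau)$, fact (F1) for $A'$ gives a disc of radius $c_1\tau$ on which $e=e(z)$. A smooth bump $\psi$ of height one on this disc has $|\int e\psi|\ge c\tau^2$ and $N(\psi)\le C\rho^2$. This is impossible for small $\kappa$. Consequently,
$$V_+\subset A',\qquad V_-\cap A'=\emptyset. \tag{S6}$$

*Claim.* There are a vector field $v$ vanishing outside $S_\tau$, and matrix fields $a_\pm$ and functions $b_\pm$ on $U_\pm$, such that
$$|v|\le C\kappa r,\qquad|a_\pm|\le C\kappa r^2,\qquad|b_\pm|\le C\kappa\eta, \tag{S7}$$
and, for each sign and every $\psi$ that is $C^2$ near the closure of $U_\pm$,
$$\int e\psi-\int v\cdot\nabla\psi=\int_{U_\pm}a_\pm:\nabla^2\psi+\int_{U_\pm}b_\pm\psi. \tag{S8}$$
Here the colon denotes the inner product of matrices. The field $v$ is the same for both signs.

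*Proof of the claim.* Testing with affine functions gives
$$\Big|\int e\Big|\le\kappa\eta,\qquad\Big|\int y\,e(y)\,dy\Big|\le C\kappa(\rho^2+\eta).$$
If $\eta\ge\rho^2$, put $v=0$. Otherwise put $v=|S_\tau|^{-1}1_{S_\tau}\int y\,e(y)\,dy$. By (F2), $|v|\le C\kappa\rho^2/\tau\le C\kappa r$.

Let $L(\psi)$ be the left side of (S8). By (F3) and the choice of $v$, in both cases we have
$$|L(\psi)|\le C\kappa N(\psi),\qquad |L(\ell)|\le C\kappa\eta\sup_\Omega|\ell|\quad\text{for affine }\ell. \tag{S9}$$
By density, the first bound extends to the Sobolev space $W^{2,1}(\mathbb R^2)$. Note that $L(\psi)$ depends only on the restriction of $\psi$ to $S_\tau$.

Let $U$ be $U_+$ or $U_-$. This set is open and contains $S_\tau$. It is connected because $S$ is a single closed curve. It is also a Lipschitz domain, with chart size and Lipschitz constant depending only on $M$. Indeed, the $\tau$-neighborhood of the subgraph of $\phi$ is the open subgraph of
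$$s\mapsto\sup_{|u|<\tau}\big\{\phi(s+u)+\sqrt{\tau^2-u^2}\big\},$$
whose Lipschitz constant is at most that of $\phi$. The other side is handled by reflection.

We use two standard results for such domains.

First, by Stein (1970, Chapter VI, Theorem 5), there is a single linear extension operator $\mathcal E$ that is bounded from $W^{j,1}(U)$ to $W^{j,1}(\mathbb R^2)$ for $j=0,1,2$. Its norms depend only on the chart size and the Lipschitz constant.

Second, the $L^1$ Poincaré inequality holds on $U$ with a constant depending only on $M$. To see the uniformity, cover $U$ by a bounded number of subdomains that are uniformly bi-Lipschitz images of a square. By connectedness, these can be chosen so that any two are joined by a chain whose consecutive members overlap in area at least $c$. The inequalities for the subdomains then combine along the chains.

Let $\Pi\psi$ be the least squares affine fit to $\psi$ on a fixed disc of radius $c$ in $U$. Then $\sup_\Omega|\Pi\psi|\le C\|\psi\|_{L^1(U)}$. Two applications of the Poincaré inequality give an affine $\ell$ with $\|\psi-\ell\|_{W^{2,1}(U)}\le C\|\nabla^2\psi\|_{L^1(U)}$. Since $\Pi\ell=\ell$, it follows that
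$$\|\psi-\Pi\psi\|_{W^{2,1}(U)}\le C\|\nabla^2\psi\|_{L^1(U)},\qquad\|\psi-\Pi\psi\|_{L^1(U)}\le C\|\psi\|_{L^1(U)}.$$
Now $L(\psi)=L(\mathcal E(\psi-\Pi\psi))+L(\Pi\psi)$, so (S9) gives
$$|L(\psi)|\le C\kappa\big\{\rho^2\|\nabla^2\psi\|_{L^1(U)}+\eta\|\psi\|_{L^1(U)}\big\}.$$
Thus $L$ is a linear functional of the pair $(\rho^2\nabla^2\psi,\eta\psi)$, of norm at most $C\kappa$ on a subspace of a vector-valued $L^1(U)$. The Hahn–Banach theorem and the duality of $L^1$ and $L^\infty$ give $a_\pm$ and $b_\pm$. This proves the claim.

**Step 4: The second blur.** For $z\in U_\pm$, put
$$R_\pm(y;z)=e(z)W_\pm(y;z)-v(z)\cdot\nabla_zW_\pm(y;z)-a_\pm(z):\nabla_z^2W_\pm(y;z),$$
and put $R_\pm(y;z)=0$ for other $z$. Define
$$\Delta(x,y)=\int k(x-z)\{R_-(y;z)-R_+(y;z)\}\,dz,\qquad g'=g+\Delta .$$
We check four properties.

*Unit integral and centering.* Differentiating (S1) in $z$ shows that, for affine $\ell$ and every $z$,
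$$\int R_\pm(y;z)\ell(y)\,dy=e(z)\ell(z)-v(z)\cdot\nabla\ell. \tag{S10}$$
Here we use that $e$ and $v$ vanish outside $S_\tau\subset U_+\cap U_-$. The right side does not depend on the sign, so $\int\Delta(x,y)\ell(y)\,dy=0$. Hence $g'(x,\cdot)$ has integral one and mean $x$.

*Equality of the images.* The function $W_0(\cdot\,;z)$ is supported where $e=0$, so (S4) gives $\int g(x,y)e(y)\,dy=(k*e)(x)$. By (S6) and (S10),
$$\int_{A'}R_+(y;z)\,dy=e(z),\qquad\int_{A'}R_-(y;z)\,dy=0.$$
Therefore $\int_{A'}\Delta(x,y)\,dy=-(k*e)(x)$. Adding the two identities yields
$$\int_{A'}g'(x,y)\,dy=\int_Ag(x,y)\,dy\qquad\text{for every }x.$$

*Preservation of mass.* For fixed $y$, apply (S8) to $\psi=W_\pm(y;\cdot)$. This gives
$$\int R_\pm(y;z)\,dz=\int_{U_\pm}b_\pm(z)W_\pm(y;z)\,dz.$$
By (S2) and (S7), $|\int\Delta(x,y)\,dx|\le C\kappa\eta$. For small $\kappa$, we conclude that $|\int g'(x,y)\,dx-1|\le\eta$.

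*Nonnegativity and support.* By (S2), $\Delta(x,y)=0$ unless $y\in V_0$ and $|x-y|\le4r$. By (S2) and (S7), the terms containing $v$ and $a_\pm$ contribute at most $C\kappa r^{-2}$ to $|\Delta|$.

For the terms containing $e$, apply (S8) to $\psi(z)=k(x-z)W_\pm(y;z)$. This function vanishes outside $B(y,r)$, and its derivatives of order $j\le2$ are bounded by $Cr^{-4-j}$. Hence
$$\Big|\int e\psi\Big|\le C\kappa\,(r\cdot r^{-3}+r^2\cdot r^{-4}+\eta r^{-2})\le C\kappa r^{-2}.$$
For small $\kappa$, we obtain $|\Delta|\le c_2r^{-2}$. By (S5), $g'\ge0$. Moreover, $g'\le Cr^{-2}$ and $g'(x,y)=0$ for $|x-y|\ge\rho/2$.

Averaging $g$ and $g'$ over pixels as in (2) gives the required blurs $G$ and $G'$. $\square$

### S.3 Proof of Theorem 3.2

Constants now depend on $\beta,M,\sigma$. The symbol $o(\cdot)$ refers to $\rho\to0$, uniformly in $n\ge2/\rho$, $\eta$, $f$ and $G$. Write $\delta=\delta_n(\beta)$, which is comparable to $h^\beta+\rho\sqrt\eta$.

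From (3), $\beta>1$ and $\rho\ge2/n$, we have
$$h=o(1),\qquad\rho=o(h),\qquad h^\beta=o(\rho),$$
$$n^{-2}\le\rho^2\le\rho^2/h\le h^\beta,\qquad\Big(\frac{\rho\log n}{n^2h}\Big)^{1/2}\le h^\beta. \tag{S11}$$
For the third relation, note that the first term of (6), divided by $\rho$, is at most $(n^{1-\beta}\log^\beta n)^{1/(2\beta+1)}$.

By (G1) and the Lipschitz continuity of $f_0$ and $f_1$,
$$EZ(z)=f(z)+f_1(z)\{F_A(z)-1_A(z)\}+O(\rho). \tag{S12}$$

We also use the following local description of $S$. Suppose that the tangent at $z\in S$ has absolute slope at most $5/2$ in one of the frames. Then, in a disc of fixed radius about $z$, the set $S$ is a graph $t=\phi(s)$ in that frame, and $A$ lies on one side of it. Moreover, $|\phi'|\le3$ and the Hölder norm of $\phi$ is at most $C$. This follows from the Hölder continuity of the tangent in a chart and the implicit function theorem.

All points considered below are within $O(h)$ of such a point $z$, and so satisfy
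$$|t-\phi(s)|\le\sqrt{10}\,\operatorname{dist}((s,t),S). \tag{S13}$$
In particular, $F_A=1_A$ where $|t-\phi(s)|\ge7\rho$. We write $\|\phi-p\|$ for the supremum of $|\phi-p|$ over the window of an arc.

**Step 1: Noise.** By the Cauchy–Schwarz inequality on each pixel, $\int\varphi\,(Z-EZ)$ is a centered normal variable with variance at most $\sigma^2n^{-2}\int\varphi^2$. Thus
$$\operatorname{Var}\mathrm{BAL}_j\le\frac{C\rho}{n^2h},\qquad\operatorname{Var}\mathrm{CON}_j\le\frac C{n^2h\rho}.$$
There are at most $n^C$ arcs. By a union bound and (S11), with probability at least $1-n^{-3}$,
$$|\mathrm{BAL}_j-E\,\mathrm{BAL}_j|\le Ch^\beta,\qquad|\mathrm{CON}_j-E\,\mathrm{CON}_j|\le Ch^\beta/\rho=o(1)$$
for all arcs and all $j$. We work on this event.

**Step 2: Every jump point has an accurate passing arc.** Let $z\in S$, and choose a frame in which the tangent at $z$ has absolute slope at most one. Round the $s$-coordinate of $z$ to $s_0\in n^{-2}\mathbb Z$. Obtain $p$ by rounding the coefficients of the degree $m$ Taylor polynomial of $\phi$ at $s_0$.

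This defines an arc $\gamma_z$, because $|p'|\le1+o(1)$ on the window. Its midpoint is within $Cn^{-2}$ of $z$, and $\|\phi-p\|\le Ch^\beta=o(\rho)$.

The two strips used in each contrast lie on opposite sides of $S$, in the region $|t-\phi(s)|\ge7\rho$. By (S12), $|\mathrm{CON}_j(\gamma_z)|\ge1/M-o(1)$. Hence $\gamma_z$ passes.

**Step 3: Every passing arc is within $O(\rho)$ of $S$.** Let $\gamma$ pass, and consider the connected band
$$\{(s,t):(s-s_0)/h\in I_j,\ |t-p(s)|\le16\rho\}.$$
If this band missed $S_{2\rho}$, then $F_A=1_A$ would be constant on it. By (S12), this would give $\mathrm{CON}_j(\gamma)=o(1)$, a contradiction. So for each $j$ there are $\xi_j\in s_0+hI_j$ and a point of $S$ within $18\rho$ of $(\xi_j,p(\xi_j))$.

These points of $S$ lie in one chart. The $\xi_j$ are at least $2h/(2m+1)$ apart, and $\rho=o(h)$. Thus the chord joining the first and last of the points has absolute slope at most $2+o(1)$. By the mean value theorem in the chart, some tangent between them is parallel to that chord. The local description $t=\phi(s)$ therefore applies in the frame of $\gamma$.

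Let $\pi$ be the degree $m$ Taylor polynomial of $\phi$ at $s_0$, so that $\|\phi-\pi\|\le Ch^\beta=o(\rho)$. By (S13), $|\pi(\xi_j)-p(\xi_j)|\le58\rho$ for every $j$. Each Lagrange basis polynomial for the nodes $\xi_j$ is bounded on the window by $(2m+1)^m$. Hence
$$\|\phi-p\|\le58\Lambda\rho+o(\rho)\le60\Lambda\rho. \tag{S14}$$

**Step 4: The balance statistic measures the error.** Let $\gamma$ pass, and put $J(s)=f_1(s,\phi(s))$. We show that
$$\mathrm{BAL}_j(\gamma)=\pm\int_{-1}^1\alpha_j(u)\,\{J\cdot(\phi-p)\}(s_0+hu)\,du+O(\delta), \tag{S15}$$
where the sign is positive if $A$ lies below the graph.

Insert (S12) into (4). The remainder in (S12) contributes $O(\rho w)=O(\rho^2)$.

For the term $f$, replace $f_0$ and $f_1$ on each vertical segment by their values at $(s,\phi(s))$. This costs another $O(\rho^2)$. Since $\int\omega=0$ and $|\phi-p|\le w$, we have
$$\int_{t\le\phi(s)}\omega\Big(\frac{t-p(s)}w\Big)dt=\phi(s)-p(s)=-\int_{t\ge\phi(s)}\omega\Big(\frac{t-p(s)}w\Big)dt.$$
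This gives the main term of (S15).

It remains to treat $f_1(F_A-1_A)$. Near the arc, this function vanishes unless $|t-\phi(s)|<7\rho$. By (S14), that region lies in $\{|t-p(s)|\le w\}$, where the factor $\omega$ equals one. We may therefore replace this factor by a wider smooth cutoff without changing the integral.

Fix a smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For any $\lambda\in[w,h]$, the remaining term equals $h^{-1}\int(F_A-1_A)\psi$, where
$$\psi(s,t)=\alpha_j\Big(\frac{s-s_0}h\Big)\,\chi\Big(\frac{t-p(s)}\lambda\Big)f_1(s,t).$$
The function $\psi$ is $C^2$ and is supported on a set of area $8h\lambda$. Since $|p'|\le2$ and $|p''|\le C/h$, we have $|\psi|\le C$ and $|\nabla\psi|+|\nabla^2\psi|\le C\lambda^{-2}$. Lemma S.1 bounds the term by
$$C(\rho^2/\lambda+\eta\lambda).$$
Take $\lambda=\min(h,w/\sqrt\eta)$, with $\lambda=h$ if $\eta=0$. The bound becomes $C(\rho^2/h+\rho\sqrt\eta)\le C\delta$. Together with Step 1, this proves (S15).

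On the window, $J$ has constant sign and $1/M\le|J|\le M$. So the matrix with entries
$$\int_{-1}^1u^{i+j}(1-u^2)^3|J(s_0+hu)|\,du,\qquad0\le i,j\le m,$$
has eigenvalues in $[c,C]$. Also, $\phi-p$ differs by $O(h^\beta)$ from the polynomial $\pi-p$, which has degree at most $m$. Equivalence of norms on such polynomials in $u$ and (S15) give
$$c\|\phi-p\|-C\delta\le\mathrm{BAL}(\gamma)\le C\|\phi-p\|+C\delta. \tag{S16}$$

**Step 5: Conclusion.** Let $\gamma$ pass. By (S14), its midpoint is within $60\Lambda\rho$ of some $z\in S$. Hence $\gamma_z$ is among the arcs over which $\gamma^*$ minimizes. By (S16),
$$\mathrm{BAL}(\gamma^*)\le\mathrm{BAL}(\gamma_z)\le C\delta.$$
Applying (S16) to $\gamma^*$ shows that this arc is within vertical distance $C\delta$ of $S$ over its whole window. Thus every point of $\widehat S_n$ is within $C\delta$ of $S$.

Conversely, let $z\in S$. The midpoint of $(\gamma_z)^*$ is within $w+Cn^{-2}=o(h)$ of $z$. So $z$ lies on the local graph of $S$ over the window of $(\gamma_z)^*$, and is within $C\delta$ of that arc.

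This proves the probability bound. The bound in expectation follows because $d_H\le\sqrt2$ and $n^{-3}\le\delta$.

Steps 1–3 use only (G1). Repeating Step 5 with (S14) in place of (S16) gives the bound $C\rho$ under (G1) alone.

Finally, $\beta$ enters the constants only through $m$, the Hölder estimates in the charts, and the limits in (S11). These are all uniform on compact subsets of $(1,\infty)$. $\square$

### S.4 Proof of Theorem 3.3

Fix a compact convex set $A_0$ with $C^\infty$ boundary such that
$$[0.4,0.6]\times[0.4,0.5]\subset A_0\subset[0.3,0.7]\times[0.3,0.5].$$
Let $\zeta$ be a smooth function supported in $(0.45,0.55)$, with Hölder norm of order $\beta$ at most $1/100$. Form $A_\zeta$ by replacing the upper boundary of $A_0$ over that interval with the graph of $1/2+\zeta$. For $M\ge M_0(\beta)$, all these sets belong to $\mathcal A_\beta(M)\subset\mathcal A_1(M)$, and their indicators belong to $\mathcal F_\beta(M)$. Also,
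$$d_H(\partial A_0,\partial A_\zeta)\ge\max\zeta .$$
Fix a smooth function $\Phi$ supported in $[-1,1]$ with $0\le\Phi\le\Phi(0)=1$. Below, $\epsilon>0$ is a sufficiently small constant.

**Step 1: Two bounds on the distance.** Integration along vertical lines gives
$$\int_0^1\sup_{0\le t\le1}|\nabla\psi(s,t)|\,ds\le\rho^{-2}N(\psi). \tag{S17}$$
Consequently,
$$\Big|\int_{A_\zeta}\psi-\int_{A_0}\psi-\int\zeta(s)\psi(s,\tfrac12)\,ds\Big|\le\|\zeta\|_\infty^2\,\rho^{-2}N(\psi).$$
If $\zeta=\Xi'$ with $\Xi$ supported in $(0.45,0.55)$, integration by parts and (S17) give
$$D_{\rho,\eta}(A_0,A_\zeta)\le\frac{\|\zeta\|_\infty^2+\|\Xi\|_\infty}{\rho^2}. \tag{S18}$$

For the second bound, suppose that $\eta\ge\rho^2$, and put $\lambda=\rho/(2\sqrt\eta)\le1/2$. For a $C^2$ function $\varphi$ of one variable, Taylor's formula gives
$$|\varphi(0)|\le\frac1{2\lambda}\int_{-\lambda}^\lambda|\varphi|+\frac\lambda4\int_{-\lambda}^\lambda|\varphi''|.$$
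Applying this on vertical lines yields $\int_0^1|\psi(s,\frac12)|\,ds\le N(\psi)/(\rho\sqrt\eta)$. Hence, for any $\zeta$ as above,
$$D_{\rho,\eta}(A_0,A_\zeta)\le\frac{\|\zeta\|_\infty^2}{\rho^2}+\frac{\|\zeta\|_\infty}{\rho\sqrt\eta}. \tag{S19}$$

**Step 2: The second and third terms of (6).** Let $h=\rho^{2/(\beta+1)}$, and take
$$\Xi(s)=\epsilon h^{\beta+1}\Phi\big((s-\tfrac12)/h\big),\qquad\zeta=\Xi'.$$
The Hölder norm of $\zeta$ is at most $C\epsilon$. Since $h^{\beta+1}=\rho^2$ and $h^\beta\le\rho$, (S18) gives $D_{\rho,\eta}(A_0,A_\zeta)\le C\epsilon$.

By Theorem 3.1(b), the two shapes have identical blurred images under two blurs in $\mathcal G_n(\rho,\eta)$. The data then have the same distribution in both cases. By the triangle inequality, every estimator has risk at least
$$\tfrac12\max\zeta\ge c\rho^{2\beta/(\beta+1)}$$
in one of the two cases.

If $\eta<\rho^2$, this bound also covers the term $\rho\sqrt\eta$. If $\eta\ge\rho^2$, take instead
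$$\zeta(s)=\epsilon\rho\sqrt\eta\,\Phi\big(25(s-\tfrac12)\big).$$
By (S19), $D_{\rho,\eta}(A_0,A_\zeta)\le\epsilon^2+\epsilon$. The same argument gives a risk of at least $c\rho\sqrt\eta$. Neither argument uses the noise.

**Step 3: The first term of (6).** Let $G\in\mathcal G_n(\rho,0)$ be obtained from $g(x,y)=K_{\rho/2}(x-y)$ by (2). Now put $h=(\rho\log n/n^2)^{1/(2\beta+1)}$. Choose $q\ge c/h$ points $s_1,\dots,s_q$ in $[0.47,0.53]$ that are at least $4h$ apart. Then $\log q\ge c\log n$. Set
$$\zeta_j(s)=\epsilon h^\beta\Phi\big((s-s_j)/h\big).$$
The top of the $j$th bump is at distance at least $\epsilon h^\beta$ from each of the other boundaries. Thus the boundaries of $A_0,A_{\zeta_1},\dots,A_{\zeta_q}$ are pairwise at least $\epsilon h^\beta$ apart in $d_H$.

The function $e_j=1_{A_{\zeta_j}}-1_{A_0}$ is the indicator of a set of area at most $2\epsilon h^{\beta+1}$, contained in a horizontal strip of height $\epsilon h^\beta$. Therefore
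$$0\le G\{e_j\}\le C\epsilon h^\beta/\rho,\qquad\sum_xG\{e_j\}(x)=n^2\int e_j\le2\epsilon n^2h^{\beta+1}.$$
The Kullback–Leibler divergence between the laws of the data under $A_{\zeta_j}$ and $A_0$ is
$$\frac1{2\sigma^2}\sum_xG\{e_j\}(x)^2\le C\epsilon^2\,\frac{n^2h^{2\beta+1}}\rho=C\epsilon^2\log n .$$
For small $\epsilon$, this is at most $(\log q)/10$.

We apply Theorem 2.5 of Tsybakov (2009). It concerns $q+1\ge3$ hypotheses that are pairwise at least $2a$ apart, with divergences from the first at most $(\log q)/10$. Under one of these hypotheses, any estimator errs by at least $a$ with probability bounded below by a positive absolute constant. Taking $a=\epsilon h^\beta/2$ gives a risk of at least $ch^\beta$.

The largest of the three lower bounds is at least $c\,\delta_n(\beta)$. $\square$

### S.5 Proof of Corollary 3.4

For $1<b\le\beta$, the Hölder norm of order $b$ is at most three times that of order $\beta$. Hence $\mathcal F_\beta(M)\subset\mathcal F_b(3M)$.

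Let $k_0$ be the largest $k$ with $b_k\le\beta$. By Theorem 3.2, outside an event of probability $O(n^{-3}\log n)$, we have $d_H(\widehat S^{(j)},S)\le C\delta_n(b_j)$ for all $j\le k_0$. Since $\delta_n(\cdot)$ is nonincreasing, these inequalities imply $\hat k\ge k_0$. They then give
$$d_H(\widehat S^{(\hat k)},S)\le3C\delta_n(b_{k_0}).$$
Finally, $\beta-b_{k_0}\le1/\log n$ and $\rho\ge2/n$, so $\delta_n(b_{k_0})\le C'\delta_n(\beta)$. The exceptional event contributes $O(n^{-3}\log n)=O(\delta_n(\beta))$ to the risk. $\square$
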